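# The Minimax Price of Nested Clustering in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case cost of splitting a stochastic bandit problem into clusters that explore independently, when the splitting is repeated $D$ times. Each cluster sees only the pulls made inside it, and the horizon $T$ is unknown. With $K$ arms and clusters of equal size at each level, we show that the minimax regret is $2^{D/4}\sqrt{KT}$, up to a factor that is polylogarithmic in $K$ and independent of $T$. For repeated halving this is $K^{3/4}\sqrt T$. The lower bound rests on a trade-off between the regrets of the different levels, which we determine up to absolute constants. The matching algorithm combines reversible cluster elimination with heavy-tailed random weights. If the clusters are not told how many levels lie above them, the best bound for repeated halving rises to $2^{(1/2+o(1))K}\sqrt T$, and no bound $\mathrm{poly}(K)\,T^\gamma$ with $\gamma<1$ is possible.

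## 1 Introduction

In this paper, we study divide-and-conquer policies for the stochastic multi-armed bandit. An agent has a set $A$ of $K$ arms and pulls one in each timestep. Arm $i$ returns independent rewards in $[0,1]$ with unknown mean $r_i$. With $r^*=\max_i r_i$, the expected regret after $T$ timesteps is
$$\mathbb E[R_T]=\sum_{i\in A}(r^*-r_i)\,\mathbb E[N_i],$$
where $N_i$ counts the pulls of arm $i$. The best worst-case order is $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

The paper *Improved Regret Bounds with Clustered UCB* proposes an algorithm, ClusUCB, for large $K$. It partitions the arms into equal clusters, explores locally in each, and compares clusters through their empirically best arms. Its aim is to match or improve on the $\sqrt{KT}$ bound of MOSS. Its clusters still share a common schedule and a known horizon, and its authors note that it is not an anytime algorithm.

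We ask whether the design survives when the sub-problems are truly independent. Can clusters that know only their own histories together achieve $\sqrt{KT}$? Can the construction be repeated, and what does each repetition cost?

### Related work

Without clusters, MOSS has an anytime version (Degenne and Perchet, 2016). Lattimore (2015) treated the question of Bubeck and Cesa-Bianchi (2012) on combining the guarantees of MOSS and UCB-Improved (Auer and Ortner, 2010). These policies use the global time or the horizon.

Policies with one learner per cluster include the two-level policy of Pandey et al. (2007), hierarchical Thompson sampling (Carlsson et al., 2021), and UCT (Kocsis and Szepesvári, 2006). The guarantees of Carlsson et al. assume that every arm of the best cluster beats every arm outside it. *We make no assumption on the means.*

Corralling algorithms combine separate learners by passing information down to them (Agarwal et al., 2017). Arora et al. (2021) study learners with disjoint arm sets, motivated by advertisers who share no data. They show that their UCB master over single copies of UCB can have nearly linear regret. Their remedies use importance weights or a horizon-dependent number of copies. The underlying obstacle is that anytime policies have heavy regret tails (Salomon and Audibert, 2011).

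The closest results concern tree search. Coquelin and Munos (2007) and Orseau and Munos (2024) prove lower bounds, at least doubly exponential in the depth, for UCT and specific variants on a chain with deterministic rewards. Coquelin and Munos also give repairs that hold at a fixed confidence level. Shah et al. (2020) obtain an $n^{-1/2}$ error rate at fixed depth from polynomial bonuses, without determining the best dependence on the depth. *Our lower bounds hold for all rules, and our upper bounds match their exponents.*

### Contribution

The answer depends on what a cluster knows about the outside.

- **Shared clock:** A cluster knows the global time. Clustering then costs nothing.
- **Local:** A cluster knows the hierarchy and its own history.
- **Modular:** A cluster knows its own subclusters and history, but not how many levels lie above it. This is the situation when bandit algorithms are reused as subroutines.

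Our results are as follows.

1. The minimax regret of local policies is $2^{D/4}\sqrt{KT}$, up to a factor polylogarithmic in $K$ (Theorem 1).
2. The least possible value of a weighted geometric mean of the regret constants of all levels is of order $2^{D/2}$. For two levels, we obtain an anytime clustered policy with regret at most $8\sqrt{KT}$ (Theorem 2).
3. For modular policies the best factor in front of $\sqrt{KT}$ is $2^{(1/2+o(1))2^D}$. A doubly exponential factor remains necessary for every rate $T^\gamma$ with $\gamma<1$ (Theorem 3).

Section 2 defines the model, Section 3 gives the algorithms, Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

A *hierarchy* is given by integers $b_1,\dots,b_D\ge2$. A cluster of height $0$ is an arm. A cluster of height $h$ is a disjoint union of $b_h$ clusters of height $h-1$, its *children*, and contains $K_h=b_1\cdots b_h$ arms. Its *depth* is $D-h$. The root is $A$, so $K=K_D\ge2^D$. The best mean in a cluster $s$ is $r_s^*$.

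Each arm has a *tape* of i.i.d. rewards in $[0,1]$, and its $n$-th pull reveals the $n$-th entry. Different tapes are independent. Logarithms without a base are natural.

A **local policy** consists of a random seed, independent of the tapes, and one rule for each cluster of positive height. The rule of $s$ selects a child from the seed and the list of earlier pulls and rewards inside $s$. Each timestep starts at the root and follows these selections down to an arm, *visiting* the clusters on the way. The rules may depend on the whole hierarchy.

The sequence of pulls produced by successive visits to $s$ depends only on the seed and the tapes in $s$. We call this infinite sequence the *run* of $s$. Let $R_s(n)$ be the sum of $r_s^*-r_i$ over its first $n$ pulls, so that $R_T=R_A(T)$.

The **price** $\rho_h$ of height $h$ is the smallest number in $[1,\infty]$ such that
$$\mathbb E[R_s(n)]\le\rho_h\sqrt{K_hn}$$
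for all clusters $s$ of height $h$, all reward distributions and all $n$. The agent's objective is $\rho_D$. For $q=(q_1,q_2,\dots)$ we use the weighted geometric mean
$$\mathcal G_H(q)=q_H^{2^{-H}}\prod_{h=1}^Hq_h^{2^{-h}},$$
whose exponents sum to one.

For an infinite sequence $b_1,b_2,\dots$, a **modular family** is a sequence of local policies $\pi_1,\pi_2,\dots$ such that, under $\pi_D$, the run of every cluster of height $h$ has the law of $\pi_h$. The price $\rho_h$ then does not depend on $D$. UCT and hierarchical Thompson sampling with fixed parameters are modular.

## 3 Nested clustered algorithms

### Algorithm

The main algorithm uses the following subroutine. Every cluster $s$ has a counter $m_s$, initially $0$. Let $\hat r_s$ be the largest empirical mean of an arm in $s$, computed from the rewards that the subroutine has read. If $s$ has depth $d$, a child $c$ is *active* when $m_c=0$ or
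$$\hat r_c+\frac{\sqrt{\kappa\,2^d\max\{m_c,\;m_s/Q\}}}{m_c}\ \ge\ \hat r_s. \tag{1}$$

**Subroutine: Round($s$)**

1. Increase $m_s$ by one.
2. If $s$ is an arm, read entry $m_s$ of its tape and return.
3. While some active child has $m_c<m_s$, call Round($c$) on such a child with the smallest $m_c$. Break ties in a fixed order.

To set the parameters, define depths $0=d_0<\dots<d_J=D$ backwards by $d_j=\lfloor2d_{j+1}/3\rfloor$. The *parts* of a cluster with depth in $[d_j,d_{j+1})$ are its subclusters of depth $d_{j+1}$. Let $N_j$ be the number of parts of a cluster of depth $d_j$. Put
$$a_j=2^{3(d_{j+1}-d_j)/4}\quad(j<J-1),\qquad a_{J-1}=1,$$
$$B_J=1,\qquad B_j=\lfloor6a_jN_j\rfloor B_{j+1},\qquad Q=2^{D+5}B_0^2,\qquad\kappa=96\log Q.$$

**Algorithm 1: NestedUCB**

1. **Random weights:** Do the following independently for each $j<J$ and each cluster of depth $d_j$. Give each part $c$ the weight $w_c=\lceil a_jN_j/U_c^2\rceil$, where the $U_c$ are independent and uniform on $\{1,\dots,N_j\}$. Redraw all of them until $\sum_cw_c\le6a_jN_j$.
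2. **Local rounds:** Every cluster $s$ of positive height runs a private copy of Round($s$), Round($s$), …, with its own counters.
3. **Pulls:** Suppose $s$ has depth in $[d_j,d_{j+1})$ and its copy calls Round($c$) for a part $c$. The copy pauses, and $s$ sends its next $w_cB_{j+1}$ visits to the child containing $c$. The copy then executes the call on the recorded rewards.

Condition (1) compares clusters through their best arms, as ClusUCB does. Here, however, the width grows with the depth, and the term $m_s/Q$ eventually readmits an eliminated child.

The wide intervals make a deep cluster waste reward, by an amount proportional to the square root of its visits. Spreading visits evenly over many good clusters is therefore expensive. The weights concentrate visits on fewer clusters, and they are random so that no instance can remove the favoured ones. Scaling by inverse powers of uniform variables is borrowed from precision sampling (Andoni et al., 2011).

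The second algorithm takes a target $q_h\ge1$ for each height.

**Algorithm 2: NestedIndex($q$)**

1. Each cluster records, for each child $c$, the number of visits $n_c$ and their total reward $S_c$.
2. At its $t$-th visit, a cluster of height $h$ selects an unvisited child if there is one. Otherwise it selects a child maximizing
$$\frac{S_c+g_h\sqrt t}{n_c},\qquad g_h=\frac{2^{h-1}q_h\sqrt{K_h}}{b_h}.$$

A bonus of the form $\sqrt t/n$ is used in AlphaGo Zero (Silver et al., 2017), and was analysed for ordinary bandits by Simchi-Levi et al. (2022).

## 4 Main results

Throughout, $c_0,C_0>0$ are absolute constants.

**Theorem 1.** *For every hierarchy, every local policy has $\rho_D\ge c_0\,2^{D/4}$. Algorithm 1 is a local policy, and for all reward distributions and all $T$ it satisfies*
$$\mathbb E[R_T]\le C_0\,D^9\sqrt{\log K}\cdot2^{D/4}\sqrt{KT}.$$

*Proof.* See **Appendix B** for the lower bound and **Appendix C** for the upper bound. □

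**Remark 1.** Since $D\le\log_2K$, the two bounds differ by a factor polylogarithmic in $K$. Whenever $\log\log K=o(D)$, the optimal price is $2^{(1/4+o(1))D}$. Each level of clustering thus multiplies the minimax regret by $2^{1/4}$.

**Remark 2.** The lower bound concerns guarantees that hold at all times, and its proof uses horizons doubly exponential in $D$. This is unavoidable. UCB with confidence level fixed at $1/H^2$ is local, and has regret $O(\sqrt{KT\log H})$ for all $T\le H$.

**Theorem 2.** *Fix any hierarchy.*

*(a) Every local policy satisfies $\mathcal G_H(\rho)\ge c_0\,2^{H/2}$ for all $H\le D$.*

*(b) If $1\le q_1\le\dots\le q_D$ and $\mathcal G_H(q)\ge2^{(H-3)/2}$ for all $H\le D$, then Algorithm 2 has $\rho_h\le2^{h+1}q_h$ for all $h$.*

*Consequently, the infimum of $\mathcal G_D(\rho)$ over local policies lies between $c_0\,2^{D/2}$ and $8\cdot2^{D/2}$.*

*Proof.* See **Appendix D**. □

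**Remark 3.** For $D=2$ we may take $q_1=q_2=1$, which gives $\mathbb E[R_T]\le8\sqrt{KT}$. A single partition into independent clusters therefore keeps the rate of MOSS, for any number of clusters and without the horizon.

**Remark 4.** For $D=1$, Algorithm 2 is an index policy with regret at most $4\sqrt{KT}$. With a shared clock it can be run in any hierarchy, by letting each cluster select the child that holds its largest index. The price in Theorem 1 is thus caused entirely by the missing clock.

**Theorem 3.** *Fix any sequence $b_1,b_2,\dots\ge2$.*

*(a) Every modular family has $\limsup_D2^{-D}\log_2\rho_D\ge\frac12$. Algorithm 2 with $q_h=2^{2^{h-1}}$ is modular and has $\rho_D\le2^{D+1}\,2^{2^{D-1}}$ for all $D$.*

*(b) Let $0<\gamma<1$. If a modular family satisfies $\mathbb E[R_T]\le M_DT^\gamma$, with $1\le M_D<\infty$, for all $D$, all reward distributions and all $T$, then $\limsup_D\gamma^D\log M_D>0$.*

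*Proof.* See **Appendix E**. □

**Remark 5.** Noise is essential in Theorem 3. With deterministic rewards, pulling every arm once and then repeating the best is modular and has regret at most $K$. The deterministic lower bounds for UCT therefore cannot extend to all modular rules.

**Remark 6.** The lower bound of Theorem 1 combines the two propositions below. The first shows that some level must pay about $2^{D/2}$. The second shows that, on the relevant instances, every level pays at most about the *square* of the root's price.

An *automorphism* is a permutation of the arms that maps clusters to clusters. Relabelling the arms by a uniformly random automorphism, stored in the seed, preserves locality and increases no $\rho_h$. We call the resulting policies *symmetric*. An instance on a cluster is *balanced* if its arms are Bernoulli with means in $[\frac14,\frac12]$ and at least half of them attain the largest mean.

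**Proposition 1.** *Let $q_1,\dots,q_D\ge1$, and consider a symmetric local policy with $\rho_D\le q_D$. Suppose that for every cluster $s$ of height $h\ge1$, every balanced instance on $s$, every $n\ge1$ and every $\delta\in(0,1)$,*
$$\mathbb P\left(R_s(n)>q_h\,\delta^{-3}\sqrt{K_hn}\right)\le\delta. \tag{2}$$
*Then $\mathcal G_D(q)\ge2^{-26}\,2^{D/2}$.*

Proposition 1 is proved in **Appendix A**.

**Proposition 2.** *Every symmetric local policy with $\rho_D<\infty$ satisfies (2) with $q_h=162\rho_D^2$ for all $h$.*

Proposition 2 is proved in **Appendix B**.

## 5 Conclusions and future work

One partition into independent clusters keeps the minimax rate. Repeated partitioning costs a factor $2^{1/4}$ per level if the clusters know their depth, and a doubly exponential factor if they do not. Sharing the global time removes both costs.

Three questions remain open. We do not know whether the factor $D^9\sqrt{\log K}$ in Theorem 1 can be removed, or whether a deterministic policy can reach the exponent $1/4$. We also do not know the price for hierarchies with clusters of unequal sizes.

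## References

*Improved Regret Bounds with Clustered UCB.* Manuscript.

A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

R. Arora, T. V. Marinov, and M. Mohri. Corralling stochastic bandit algorithms. In *AISTATS*, 2021.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *arXiv:1204.5721*, 2012.

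E. Carlsson, D. Dubhashi, and F. D. Johansson. Thompson sampling for bandits with clustered arms. In *IJCAI*, 2021.

P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. In *UAI*, 2007.

R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. In *ICML*, 2016.

L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, 2006.

T. Lattimore. Optimally confident UCB: Improved regret for finite-armed bandits. *arXiv:1507.07880*, 2015.

L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. *arXiv:2405.04407*, 2024.

S. Pandey, D. Chakrabarti, and D. Agarwal. Multi-armed bandit problems with dependent arms. In *ICML*, 2007.

A. Salomon and J.-Y. Audibert. Deviations of stochastic bandit regret. In *ALT*, 2011.

D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. In *SIGMETRICS*, 2020. *arXiv:1902.05213*.

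D. Silver et al. Mastering the game of Go without human knowledge. *Nature*, 550:354–359, 2017.

D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. In *NeurIPS*, 2022.

# Appendix

## A Appendix A

*Proof of Proposition 1.* We use a noisy, branching version of the chain of Coquelin and Munos (2007). Put $\delta_h=2^{-h-2}$ and $\mu_h=\frac12-\delta_h$, so that $\mu_0=\frac14$ and $\mu_h-\mu_{h-1}=\delta_h$.

The instance $I_0$ is one Bernoulli arm of mean $\mu_0$. In $I_h$, the first $\lfloor b_h/2\rfloor$ children are *weak* and carry $I_{h-1}$. All other arms are Bernoulli with mean $\mu_h$. Each $I_h$ is balanced. Put $I_D$ on the root $s_D$, and let $s_{h-1}$ be the first child of $s_h$.

### A.1 The arm $s_0$ is rarely pulled

Fix $y\ge1$ and $n=\lfloor K_hy\rfloor$. By (2), the event
$$E=\{R_{s_h}(n)\le u\},\qquad u=q_h\delta_h^{-3}K_h\sqrt y,$$
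has probability at least $1-\delta_h$. On $E$, at most $u/\delta_h$ of the first $n$ steps of the run of $s_h$ go to weak children.

Let $V$ count those that go to $s_{h-1}$. There are at least $b_h/3$ weak children, and they are exchangeable. Hence $\mathbb E[V\mathbf 1_E]\le3u/(\delta_hb_h)$, and Markov's inequality gives
$$\mathbb P\left(V>K_{h-1}\cdot3\delta_h^{-5}q_h\sqrt y\right)\le2\delta_h. \tag{3}$$

Choose $x\in[256e^{2^D},512e^{2^D}]$ such that $T=Kq_D^2x$ is an integer. Set $y_D=q_D^2x$ and $y_{h-1}=3\delta_h^{-5}q_h\sqrt{y_h}$. Apply (3) with $y=y_h$ for each $h$. Since $\sum_{h\ge1}2\delta_h=\frac12$, with probability at least $\frac12$ every $s_h$ has at most $K_hy_h$ visits by time $T$. In particular, $s_0$ has at most $y_0$ pulls.

Unrolling the recursion gives
$$y_0=(q_D^2x)^{2^{-D}}\prod_{h=1}^D(3\delta_h^{-5}q_h)^{2^{1-h}}\le62\cdot9\cdot2^{40}\,\mathcal G_D(q)^2\le2^{50}\,\mathcal G_D(q)^2. \tag{4}$$
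Here we used $x^{2^{-D}}\le62$, $\sum_{h\ge1}2^{1-h}=2$ and $\sum_{h\ge1}(h+2)2^{1-h}=8$.

### A.2 The arm $s_0$ might be optimal

Raise the mean of $s_0$ to $\frac34$. Each pull of $s_0$ multiplies the likelihood of a history by at least $\frac13$. In the new instance, $s_0$ therefore has at most $y_0$ pulls with probability at least $\frac12\,3^{-y_0}$. Every other arm has gap at least $\frac14$.

If $y_0\le T/2$, it follows that
$$\frac T{16}\,3^{-y_0}\le\mathbb E[R_T]\le q_D\sqrt{KT}=\frac T{\sqrt x}. \tag{5}$$
Thus $3^{y_0}\ge e^{2^{D-1}}$, and so $y_0\ge2^{D-2}$. If $y_0>T/2$, the same conclusion holds because $T\ge x$. Combining it with (4) proves the proposition. □

## B Appendix B

*Proof of Proposition 2.* Write $\rho=\rho_D$. If $n\le K_h$, then $R_s(n)\le n\le\sqrt{K_hn}$ and there is nothing to prove. Assume $n>K_h$. Copy the balanced instance onto all $p=K/K_h$ clusters of height $h$, and put
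$$\eta=\frac\delta{10}\sqrt{\frac{K_h}n},\qquad T=\left\lceil\frac{6400\rho^2pn}{\delta^4}\right\rceil.$$
Then $2n\le T\le81^2\rho^2pn/\delta^4$. Let $F$ be the event that $s$ has fewer than $n$ visits by time $T$.

### B.1 Every copy is visited often

At least half of the arms of $s$ are optimal. One of them, say $i$, is therefore pulled at most $2n/K_h$ times in expectation during the first $n$ steps of the run of $s$. Let $\mathbb P'$ be the law obtained by raising $r_i$ by $\eta$.

Under $\mathbb P'$, the event $F$ forces regret at least $\eta T/2$. Hence
$$\mathbb P'(F)\le\frac{2\rho}\eta\sqrt{\frac KT}\le\frac\delta4.$$

Stop the history at time $T$ or at the $n$-th visit to $s$, whichever comes first. The stopped history determines $F$. By the chain rule, its relative entropy from $\mathbb P$ to $\mathbb P'$ is the expected number of pulls of $i$ times the Bernoulli divergence $\mathrm{kl}(r_i,r_i+\eta)$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, this is at most
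$$\frac{2n}{K_h}\cdot\frac{16}3\eta^2\le\frac{\delta^2}8.$$
Pinsker's inequality gives $\mathbb P(F)\le\mathbb P'(F)+\delta/4\le\delta/2$.

### B.2 The regrets of the copies add up

All $p$ copies have the same best mean, so $R_T$ is the sum of their regrets. Let $u=162\rho^2\delta^{-3}\sqrt{K_hn}$. By symmetry,
$$pu\left(\mathbb P(R_s(n)>u)-\frac\delta2\right)\le\mathbb E[R_T]\le\rho\sqrt{KT}\le81\rho^2p\,\delta^{-2}\sqrt{K_hn}=\frac{pu\delta}2.$$
This is (2). □

*Proof of the lower bound in Theorem 1.* We may assume that the policy is symmetric and that $\rho_D<\infty$. Propositions 1 and 2 then give $162\rho_D^2\ge2^{-26}\,2^{D/2}$. □

## C Appendix C

Here we prove the upper bound in Theorem 1. Call a cluster *idle* when none of its rounds is in progress. The subroutine has three properties.

- **(P1)** A child's counter never exceeds its parent's. Every round of a cluster of positive height makes at least one call, because a child attaining $\hat r_s$ is active, as is an unvisited child.
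- **(P2)** If $s$ is idle and $m_s\ge1$, all its active children have $m_c=m_s$. By induction, $\hat r_s$ is the empirical mean of an arm with exactly $m_s$ samples.
- **(P3)** The calls made during successive rounds of $s$ depend only on the tapes in $s$.

### C.1 Locality

**Lemma 1.** *Algorithm 1 reads only rewards that have already been observed, and it is local.*

*Proof.* By (P3), the calls that a parent's copy makes inside a child agree with those of the child's own copy. Visits sent towards a part therefore reach that part.

We claim that, for $s$ of depth $d_j$, the first $mB_j$ visits to $s$ reveal all rewards read in its first $m$ rounds. This is clear for $j=J$. Suppose it holds for $j+1$. When the $k$-th call to a part $c$ is executed, $c$ has had $kw_cB_{j+1}\ge kB_{j+1}$ visits, so the required rewards are available. This also applies to the copies held by clusters between $s$ and $c$. By (P1), the first $m$ rounds of $s$ use at most $m\sum_cw_cB_{j+1}\le mB_j$ visits. This proves the claim.

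Each cluster thus computes its selections from the weights and its own history. □

### C.2 Gaps of the clusters that are called

Fix $T$. Let $\xi\ge1$ be the smallest number such that, for every arm $i$ and every $n\le T$, the average of the first $n$ entries of its tape is within $\varphi(n)$ of $r_i$, where
$$\varphi(n)=\sqrt{L(n)/n},\qquad L(n)=\xi+\log(T/n).$$
The function $\varphi$ is decreasing, and $nL(n)$ is nondecreasing on $(0,T]$.

Hoeffding's maximal inequality says that one of the first $N$ centred partial sums of a tape exceeds $u$ in absolute value with probability at most $2e^{-2u^2/N}$. Applying it to each range $T2^{-j-1}<n\le T2^{-j}$ gives
$$\mathbb P(\xi>x)\le K\sum_{j\ge0}2e^{-x}2^{-j}=4Ke^{-x}\qquad(x\ge1).$$
Put
$$\Lambda=\xi+\log Q+e^\xi/Q,\qquad\Gamma=4\sqrt\Lambda+2\sqrt\kappa.$$
Both depend only on the tapes. Since $\prod_ja_j=2^{3d_{J-1}/4}\le2^{D/2}$ and $J\le D$, we have $K\le B_0\le6^J2^{D/2}K\le K^5$. Hence $Q\ge K$ and $\log Q=O(\log K)$. The tail bound gives $\mathbb E[\xi]=O(\log K)$ and $\mathbb E[e^{\xi/2}]=O(\sqrt K)$, so
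$$\mathbb E[\Gamma]=O(\sqrt{\log K}). \tag{6}$$

Define the decreasing function $\psi(m)=\sqrt{\max\{m,T/Q\}}/m$. For $m\le T$ and $\bar m=\max\{m,T/Q\}$, we have $mL(m)\le\bar mL(\bar m)\le\bar m\Lambda$. Therefore
$$\varphi(m)\le\sqrt\Lambda\,\psi(m). \tag{7}$$

**Lemma 2.** *Suppose that $1\le m\le m_s\le T$, that all children of $s$ are idle, and that every active child has $m_c\ge m$. Then $\hat r_s\ge r_s^*-\sqrt\Lambda\,\psi(m)$.*

*Proof.* Let $n\ge1$ be the number of samples of a best arm of $s$. It suffices to show that $\varphi(n)\le\sqrt\Lambda\,\psi(m)$.

**Case a: $n\ge m$.** This follows from (7).

**Case b: $n<m$.** Let $s=s_d\supset s_{d+1}\supset\dots\supset s_D$ be the path to that arm, indexed by depth. Put $y_j=\min\{m_{s_j},m\}/n$. Then $y_d=m/n$, $y_D=1$, and the sequence is nonincreasing.

Suppose that $y_{j+1}<y_j$. Then $s_{j+1}$ is inactive, by the hypothesis if $j=d$ and by (P2) otherwise. The same two facts show that $\hat r_{s_j}$ is attained by an arm with at least $n$ samples. Thus
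$$\hat r_{s_j}\le r_s^*+\varphi(n),\qquad\hat r_{s_{j+1}}\ge r_s^*-\varphi(n).$$
The width in (1) is therefore less than $2\varphi(n)$. With $z=4L(n)/\kappa$, this gives
$$2^j\max\{y_{j+1},\,y_j/Q\}<z\,y_{j+1}^2. \tag{8}$$

Let $j_0$ be the largest index with $y_{j_0}>1$. By (8), $2^{j_0}<z$. For $d\le j\le j_0$ we then have
$$y_j\le Qz2^{-j}\,y_{j+1}^2.$$
Indeed, this follows from (8) if $y_{j+1}<y_j$, and is trivial otherwise. Iterating, and using $\log x\le\sqrt x$ and $Q\ge32$,
$$\log y_d\le\sum_{j=0}^{j_0}2^j\left(\log Q+\sqrt{z2^{-j}}\right)\le z(2\log Q+3.42)\le3z\log Q=\frac{L(n)}8.$$

Since $z>1$, we also have $L(n)>24\log Q$. Finally, $n=Te^{\xi-L(n)}$ and $L(n)\le e^{L(n)/2}$. Hence
$$m^2\varphi(n)^2=y_d^2\,nL(n)\le Te^\xi e^{-L(n)/4}\le Te^\xi Q^{-6}\le\Lambda\,\frac TQ,$$
as required. □

**Lemma 3.** *Let $s$ have depth $d$. If its child $c$ is called for the $k$-th time while $m_s\le T$, then $r_s^*-r_c^*\le\Gamma\,2^{d/2}\psi(k)$.*

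*Proof.* For $k=1$ the right side is at least one. Otherwise let $m=k-1$. Just before the call, $c$ is active with counter $m$, and no active child has a smaller counter. Lemma 2 gives $\hat r_s\ge r_s^*-\sqrt\Lambda\,\psi(m)$. By (P2) and (7), $\hat r_c\le r_c^*+\sqrt\Lambda\,\psi(m)$. Condition (1) now yields
$$r_s^*-r_c^*\le\left(2\sqrt\Lambda+\sqrt{\kappa2^d}\right)\psi(m).$$
The lemma follows because $\psi(m)\le2\psi(k)$. □

### C.3 The weights concentrate the visits

**Lemma 4.** *Let $1\le a\le N^{3/4}$, and let $N$ parts receive weights as in Algorithm 1, with parameters $a$ and $N$. Fix an infinite sequence $c_1,c_2,\dots$ of parts and positive integers $B,n$. Replace each term $c_k$ by $w_{c_k}B$ copies of it, and let $n_c$ count the occurrences of $c$ among the first $n$ entries. Then*
$$\mathbb E\sum_c\sqrt{n_c}\le30\sqrt{Nn/a}.$$

*Proof.* First take the weights to be independent, without redrawing. Then $\mathbb E[w_c]\le1+a\pi^2/6\le3a$ and
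$$\mathbb E\sqrt{w_c}\le1+\sqrt{a/N}\,(1+\log N)\le1+N^{-1/8}(1+\log N)\le5.$$

Let $t_c(k)$ count the occurrences of $c$ among $c_1,\dots,c_k$, and put $F(k)=\sum_c\sqrt{t_c(k)}$. Let $E_k$ be the event $B\sum_cw_ct_c(k)<n$. On $E_k$, every part satisfies $U_c>\theta_c$, where $\theta_c=\sqrt{aNBt_c(k)/n}$. Since $\mathbb P(U_c>\theta_c)\le e^{(1-\theta_c)/N}$, independence gives
$$\mathbb P(E_k)\le e^{1-F(k)/x_0},\qquad x_0=\sqrt{\frac{Nn}{aB}}.$$

The term that supplies entry $n$ adds at most $\sqrt n$ to $\sum_c\sqrt{n_c}$. The earlier terms are exactly those for which $E_k$ holds. Thus
$$\sum_c\sqrt{n_c}\le\sqrt n+\sum_{k\ge1}\sqrt{Bw_{c_k}}\,\big(F(k)-F(k-1)\big)\mathbf 1_{E_k}.$$

With the other weights fixed, $\mathbf 1_{E_k}$ is nonincreasing in $w_{c_k}$. An increasing and a nonincreasing function of one random variable have nonpositive covariance, so $\mathbb E[\sqrt{w_{c_k}}\mathbf 1_{E_k}]\le5\,\mathbb P(E_k)$. Comparing the sum with an integral,
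$$\mathbb E\sum_c\sqrt{n_c}\le\sqrt n+5\sqrt B\int_0^\infty e^{1-x/x_0}\,dx\le15\sqrt{Nn/a}.$$

By Markov's inequality, $\sum_cw_c\le6aN$ has probability at least $\frac12$. Conditioning on this event at most doubles the expectation. □

### C.4 Summing the regret

Condition on the tapes, and let $n_s$ be the number of visits to $s$ by time $T$. Telescoping the gap of each pull gives
$$R_T=\sum_{j<J}\ \sum_{s\text{ of depth }d_j}\ \sum_{c\text{ part of }s}n_c\,(r_s^*-r_c^*).$$

Consider a part $c$ with $n_c>0$, whose last visit belongs to its $k$-th call in the copy of $s$. Then $n_c\le kw_cB_{j+1}$. At that call, the counters along the path from $s$ to $c$ are at least $k$, by (P1). They are at most $T$, because each round of $s$ uses a visit. Summing Lemma 3 along this path gives
$$r_s^*-r_c^*\le3\Gamma\,2^{d_{j+1}/2}\left(\frac1{\sqrt k}+\frac{\sqrt{T/Q}}k\right).$$
Now $n_c/\sqrt k\le\sqrt{w_cB_{j+1}n_c}$ and $n_c/k\le w_cB_{j+1}$. By the Cauchy–Schwarz inequality,
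$$\sum_cn_c(r_s^*-r_c^*)\le3\Gamma\,2^{d_{j+1}/2}\left(\sqrt{B_jn_s}+B_j\sqrt{T/Q}\right). \tag{9}$$

There are at most $B_0/B_j$ clusters of depth $d_j$. By the choice of $Q$, their second terms in (9) sum to at most $3\Gamma\sqrt T$.

For the first terms, the sequence of parts called by $s$ depends only on the tapes, by (P3). The count $n_s$ depends only on the tapes and on the weights at depths at most $d_j$. Both are therefore independent of the weights of the parts of $s$. Moreover $a_j\le N_j^{3/4}$, because $N_j\ge2^{d_{j+1}-d_j}$. Applying Lemma 4 successively,
$$\mathbb E\left[\sum_{s\text{ of depth }d_j}\sqrt{n_s}\ \middle|\ \text{tapes}\right]\le30^j\sqrt T\prod_{i<j}\sqrt{N_i/a_i}.$$

We have $B_j\le\prod_{i\ge j}6a_iN_i$ and $\prod_iN_i=K$. The definitions of $d_j$ and $a_j$ give
$$\prod_{i<J}a_i\le2^{D/2},\qquad\prod_{i<j}a_i=2^{3d_j/4}\ge2^{(d_{j+1}-1)/2}.$$
The first terms in (9) at depth $d_j$ thus have total conditional expectation at most
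$$3\Gamma\cdot30^J\sqrt{KT}\cdot2^{d_{j+1}/2}\,\frac{\left(\prod_{i<J}a_i\right)^{1/2}}{\prod_{i<j}a_i}\le3\sqrt2\,\Gamma\cdot30^J\,2^{D/4}\sqrt{KT}.$$

Finally, $J\le1+\log_{3/2}D$ and $\log_{3/2}30<8.4$, so $J\,30^J=O(D^9)$. Summing over $j$ and using (6) completes the proof of Theorem 1. □

## D Appendix D

*Proof of Theorem 2.*

### D.1 Part a

A cluster of height $H$ is itself a hierarchy with a local policy, so it suffices to treat $H=D$. We may assume that the policy is symmetric and that all prices are finite. Markov's inequality gives (2) with $q_h=\rho_h$, and Proposition 1 applies.

### D.2 Part b

We pass moment bounds up the hierarchy, in the spirit of the polynomial tail bounds of Shah et al. (2020). Let $S_s(n)$ be the total reward in the first $n$ steps of the run of $s$. Define
$$V_s(\varepsilon)=\sup_{n\ge0}\big[n(r_s^*-\varepsilon)-S_s(n)\big],\qquad Y_h(\nu)=\sup\frac{\varepsilon\,\|V_s(\varepsilon)\|_\nu}{K_h}.$$
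The last supremum is over $\varepsilon>0$, clusters of height $h$ and reward distributions, and $\|\cdot\|_\nu$ is the $L^\nu$ norm.

For an arm, Hoeffding's lemma makes $\exp\big(8\varepsilon[n(r_s^*-\varepsilon)-S_s(n)]\big)$ a supermartingale. Ville's inequality gives $\mathbb P(V_s(\varepsilon)>x)\le e^{-8\varepsilon x}$. Hence $Y_0(\nu)\le\nu/8$ for integers $\nu\ge1$.

Now let $s$ have height $h\ge1$, and let $c^*$ be a child containing a best arm of $s$. Put $\alpha_h=4^{h-1}q_h^2$, so that $b_hg_h=\sqrt{\alpha_hK_h}$. Define the nonincreasing sequence
$$e(t)=\inf\{x>0:V_{c^*}(x)\le g_h\sqrt t\}.$$
At the $t$-th visit to $s$, the child $c^*$ is either unvisited or has index at least $r_s^*-e(t)$.

Consider the first $t$ visits to $s$. Suppose that $n_c\ge1$ of them go to $c$, the last being visit $t_c$. If $n_c\ge2$, the index of $c$ at that visit was at least that of $c^*$, and so
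$$n_cr_s^*-S_c(n_c)\le1+g_h\sqrt t+n_c\,e(t_c).$$
This is also true for $n_c=1$. By monotonicity, $n_ce(t_c)$ is at most the sum of $e(j)$ over the visits $j$ that go to $c$. At most $\min\{b_h,t\}\le\sqrt{\alpha_hK_ht}$ children are visited. Summing over them,
$$tr_s^*-S_s(t)\le2\sqrt{\alpha_hK_ht}+\sum_{j\le t}e(j).$$

At most $V_{c^*}(x)^2/g_h^2$ indices $j$ have $e(j)>x$. Therefore
$$\sum_{j\le t}e(j)\le\frac{t\varepsilon}2+\frac1{g_h^2}\int_{\varepsilon/2}^\infty V_{c^*}(x)^2\,dx.$$
Since $2\sqrt{\alpha_hK_ht}\le t\varepsilon/2+2\alpha_hK_h/\varepsilon$, we obtain
$$V_s(\varepsilon)\le\frac{2\alpha_hK_h}\varepsilon+\frac1{g_h^2}\int_{\varepsilon/2}^\infty V_{c^*}(x)^2\,dx.$$
Minkowski's inequality turns this into
$$Y_h(\nu)\le2\alpha_h+\frac{2\,Y_{h-1}(2\nu)^2}{\alpha_h}. \tag{10}$$

Fix $H\le D$. Put $x_0=2^{H-3}$ and $x_h=\max\{q_h^2,\,x_{h-1}^2/q_h^2\}$. Induction with (10) gives $Y_h(2^{H-h})\le4^hx_h$.

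We claim that $x_H=q_H^2$. If $x_h=q_h^2$ for some $h\ge1$, equality persists at all greater heights, because $q$ is nondecreasing. Otherwise $x_h=x_{h-1}^2/q_h^2>q_h^2$ for all $h\le H$. But then
$$(x_H/q_H^2)^{2^{-H}}=x_0/\mathcal G_H(q)^2\le1,$$
which is a contradiction.

For a cluster of height $H$, it follows that
$$\mathbb E[R_s(n)]\le n\varepsilon+\mathbb E[V_s(\varepsilon)]\le n\varepsilon+\frac{4^Hq_H^2K_H}\varepsilon.$$
Optimizing over $\varepsilon$ gives $\rho_H\le2^{H+1}q_H$.

For the final assertion, take $q_h=2^{D/2}$ for all $h$, and note that $\mathcal G_D$ of the sequence $(2^{h+1})_h$ is at most $8$. □

## E Appendix E

*Proof of Theorem 3.*

### E.1 Part a

With $q_h=2^{2^{h-1}}$ we have $\mathcal G_H(q)=2^{(H+1)/2}$, and the rules of Algorithm 2 do not depend on $D$. Theorem 2(b) gives the upper bound.

For the lower bound, note first that $\rho_D<\infty$ implies $\rho_h<\infty$ for $h\le D$. Indeed, if all arms outside $s$ always pay $0$, then $R_s(n)\le R_A(n)$.

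Suppose that the limit superior is less than some $\theta<\frac12$. Then all prices are finite, and
$$\log_2\mathcal G_D(\rho)=\sum_{h\le D}2^{-h}\log_2\rho_h+2^{-D}\log_2\rho_D\le\theta D+O(1).$$
This contradicts Theorem 2(a).

### E.2 Part b

Use the instance $I_D$ and the path $s_D\supset\dots\supset s_0$ of Appendix A. Put
$$n_D=T=\left\lceil\big(16M_De^{\gamma^{-D}}\big)^{1/(1-\gamma)}\right\rceil,\qquad n_{h-1}=\delta_h^{-2}M_hn_h^\gamma.$$
Each visit to $s_{h-1}$ costs $s_h$ at least $\delta_h$. By modularity and Markov's inequality, the first $\lfloor n_h\rfloor$ steps of the run of $s_h$ contain more than $n_{h-1}$ such visits with probability at most $\delta_h$. Hence $s_0$ has at most $n_0$ pulls by time $T$ with probability at least $\frac12$.

As in (5), either $n_0>T/2$ or $T3^{-n_0}/16\le M_DT^\gamma$. In both cases $n_0\ge\gamma^{-D}/2$. On the other hand,
$$\log n_0=\gamma^D\log T+\sum_{h=1}^D\gamma^{h-1}\log\big(\delta_h^{-2}M_h\big).$$
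If $\gamma^h\log M_h\to0$, the right side is $o(D)$. The left side is at least $D\log(1/\gamma)-\log2$, which is a contradiction. □

## F Appendix F

The table lists the best worst-case regret bounds that hold for all $T$.

| Policy class | General hierarchy | Repeated halving ($K=2^D$) | Precision |
|---|---|---|---|
| Shared clock | $\sqrt{KT}$ | $\sqrt{KT}$ | Absolute constants |
| Local | $2^{D/4}\sqrt{KT}$ | $K^{3/4}\sqrt T$ | Factor $O(D^9\sqrt{\log K})$ |
| Modular | $2^{(1/2+o(1))2^D}\sqrt{KT}$ | $2^{(1/2+o(1))K}\sqrt T$ | Upper bound for all $D$, lower bound for infinitely many $D$ |
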